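# How Much State Does a Penalty Need? Tight Limits on Information Relaxation Bounds for the Stochastic Knapsack with Identical Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balseiro and Brown bound the suboptimality of the greedy policy for the stochastic knapsack problem using perfect information and a penalty that ignores the state of the knapsack. Their error term can diverge even when the greedy policy is optimal. We determine how much of this error can be removed by limited state dependence. We consider penalties that have nonpositive mean at every step and that use the history to choose among $K$ arbitrary functions of each item's size. The decision maker may stop at any time. For identical items, with capacity $\kappa$ at most a fixed fraction of their total mean size, the smallest duality gap is governed by the best upper Riemann sum, with $K+1$ intervals, of the stop-loss transform of the size. With unit values, unit mean sizes and fixed $K$, this gap is asymptotic to the $K$-fold iterated logarithm of $\kappa$ for exponential sizes. Its worst case under a variance bound has order $\kappa^{1/(K+1)}$. For exponential sizes, a bounded gap is attainable exactly when $K\ge\log^*\kappa-O(1)$. The penalties attaining these rates are explicit and also give guarantees for nonidentical items.

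*Subject classifications:* Dynamic programming, information relaxation duality, lower bounds, stochastic knapsack problems.

## 1 Introduction

Information relaxation duality bounds the value of a stochastic dynamic program by revealing the future to the decision maker and charging a penalty for using it. An ideal penalty closes the gap, but it is built from the optimal value function. Analytical guarantees therefore rely on much simpler penalties, and it is important to know what this simplicity costs.

Balseiro and Brown (2016, 2019), henceforth BB, obtain such a guarantee for the stochastic knapsack problem. Their penalty is *local*: the charge for an item depends on its size and not on the state of the knapsack. For identical items, their error term is essentially the expected largest size. It grows logarithmically with exponential sizes, and it can grow like a square root when only the variance is bounded. The greedy policy is optimal for identical items, so all of this error is slack. In the conclusion of the 2016 version, BB suggest that other problems may require state-dependent penalties.

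Could a better local penalty remove the slack in the knapsack problem? If not, how much must a penalty know about the state? We study *$K$-mode penalties*, which select one of $K$ arbitrary functions of an item's size, each with nonpositive mean, by an arbitrary rule based on the history. We allow the decision maker to stop early, and we obtain three results.

(i) *A state-dependent penalty.* For arbitrary items, we construct a $K$-mode penalty whose error is controlled by an optimal Riemann sum $\Gamma_K$ of the stop-loss transform of the sizes (Proposition 3.1).

(ii) *A matching lower bound.* For identical items whose total mean size exceeds the capacity by a fixed factor, every $K$-mode penalty leaves a gap of order $\Gamma_K$, up to an additive second-moment term (Theorem 3.2). This holds for every size distribution, with constants that do not depend on $K$. For a fixed nondegenerate distribution, it survives arbitrary history-dependent rescaling of the $K$ functions.

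(iii) *Exact rates.* In the same setting we obtain the optimal gap for light tails, including its leading constant, and its order for power tails and under a variance bound (Corollary 3.3).

For example, take identical exponential items of unit value and mean, with the number of items proportional to the capacity $\kappa$. Then BB's guarantee is asymptotically optimal among all local penalties, including nonlinear ones. Yet a single bit of state information reduces the gap from $\ln\kappa$ to $\ln\ln\kappa$, and no use of that bit does asymptotically better.

Section 2 describes the problem and the penalties, Section 3 presents the results, and Section 4 concludes. Proofs are in Appendix A.

### 1.1 Literature review

The duality framework is due to Brown, Smith and Sun (2010), and Brown and Smith (2022) survey it. Results on the quality of a penalty typically bound its gap from above, as in Desai et al. (2012). Catalán and Canut-de-Bon (2026) give examples separating penalty families in a scheduling model that excludes packing with random sizes. The closest work to ours is BB, whose numbering we take from the 2016 version. We know of no earlier lower bound that applies to all local penalties for the knapsack problem, or to penalties with limited state dependence.

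The knapsack model is that of Dean et al. (2008). Derman et al. (1978) show that the greedy policy is optimal for exponential sizes, and Blado and Toriello (2019) prove asymptotic tightness of a linear programming relaxation. Barak and Talgam-Cohen (2026) limit how often a *policy* may observe the state, whereas we limit the dependence of the *penalty* on the state.

Our upper bound truncates BB's penalty and reuses their comparison with the greedy policy. Our lower bound uses the overshoot inequality of Lorden (1970) and the threshold argument familiar from prophet inequalities (Samuel-Cahn, 1984). The resulting grids resemble those for batched bandits (Perchet et al., 2016).

## 2 Stochastic knapsack problem

There are $n$ items and a knapsack of capacity $\kappa$. Item $i$ has value $v_i\ge0$ and random size $s_i\ge0$, and sizes are independent. The decision maker attempts items one at a time, learning each size when the item is attempted. An item that fits earns its value. An item that overflows earns nothing and ends the problem. The decision maker may also stop at any time. This option does not change the optimal non-anticipative value $V^*$, and we discuss its effect on the bounds in Section 3.4.

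### 2.1 The greedy policy

Write $\tilde s_i=s_i\wedge\kappa$, $\mu_i=\mathbb E\tilde s_i>0$, $w_i=v_i\mathbb P\{s_i\le\kappa\}$ and $r_i=w_i/\mu_i$. The greedy policy attempts items in decreasing order of $r_i$, and we denote its value by $V^{\rm G}$. Proposition 3.2 of BB gives

$$V^*-V^{\rm G}\le\max_i w_i+\mathbb E\big[\max_i r_i\tilde s_i\big].\tag{1}$$

### 2.2 Penalized perfect information bound

A *history* $h$ lists, in order, the items inserted so far and their sizes. A penalty charges $z(h,i,s)$ when item $i$ is attempted after $h$ and has size $s$, whether or not it fits. Throughout, penalties satisfy the usual stepwise condition

$$\mathbb E\,z(h,i,s_i)\le0\qquad\text{for every fixed $h$ and every item $i$ not in $h$.}\tag{2}$$

Let $V_z^{\rm P}(\mathbf s)$ be the largest total value, net of penalties, over all sequences of attempts when the sizes $\mathbf s$ are known. Let $V_z^{\rm P}=\mathbb E V_z^{\rm P}(\mathbf s)$. By (2), a non-anticipative policy has nonpositive expected penalty, so $V_z^{\rm P}\ge V^*$.

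**Definition 2.1.** A *$K$-shape penalty* has the form

$$z(h,i,s)=\lambda(h,i)\,f_{i,k(h,i)}(s),$$

where each $f_{i,k}(s_i)$ is integrable, $k(h,i)\in\{1,\dots,K\}$ is measurable, and $\lambda$ is measurable and bounded. It is a *$K$-mode penalty* if $\lambda\equiv1$, and a *local penalty* if in addition $K=1$.

All of these objects, including the bound on $\lambda$, may depend on the instance. A $K$-mode penalty may use any $\log_2K$ bits of information about the history. BB's penalties are local, and they remain 1-shape penalties if we multiply them by a coefficient that depends on the time and the state. Our object of study is

$$G_K=\inf\{V_z^{\rm P}-V^*:\ z\text{ is a $K$-mode penalty}\}.$$

### 2.3 An illustrative example

We first give some informal intuition. Take $2\kappa$ items with unit values and exponential sizes of mean one. BB's penalty effectively credits each attempt with its realized size. A clairvoyant can nearly fill the knapsack and then overflow it with the largest item, gaining about $\ln\kappa$.

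Capping the credit at $L$ limits this gain to $L$. To satisfy (2), however, credits must be scaled up by about $1+e^{-L}$, which costs $\kappa e^{-L}$ over the whole knapsack. The best cap again gives about $\ln\kappa$.

With two modes, we can use the cap $\ln\kappa$ until the remaining capacity falls to $\ln\kappa$, and a smaller cap $L$ afterward. The smaller cap is now paid for only over the last $\ln\kappa$ units of capacity. The error is about $L+e^{-L}\ln\kappa$, whose minimum is about $\ln\ln\kappa$.

## 3 Performance analysis

Define the normalized stop-loss transform and second moment by

$$H(y)=\max_i\frac{\mathbb E(\tilde s_i-y)^+}{\mu_i},\qquad m=\max_i\frac{\mathbb E\tilde s_i^2}{\mu_i}.$$

The function $H$ is continuous and nonincreasing, with $H(0)=1$ and $H(\kappa)=0$. The inequality $(u-y)^+\le u^2/(4y)$ for $y>0$ gives $H(y)\le m/(4y)$. Let

$$\Gamma_K(x)=\min_{0=L_0\le L_1\le\cdots\le L_{K+1}=x}\ \sum_{k=0}^K(L_{k+1}-L_k)H(L_k).\tag{3}$$

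This is the smallest upper Riemann sum of $H$ on $[0,x]$ with $K+1$ intervals.

### 3.1 A state-dependent penalty

Fix caps $0<L_1\le\dots\le L_K\le\kappa$. When the remaining capacity is $c$, let $L(c)$ be the largest cap that is at most $c$, or $L_1$ if there is none. Consider the mean-zero, $K$-mode penalty

$$z(h,i,s)=v_i\mathbf 1\{s\le\kappa\}-w_i\,\frac{s\wedge L(c)}{\mathbb E[s_i\wedge L(c)]}.\tag{4}$$

The single cap $L_1=\kappa$ gives the credit $r_i\tilde s_i$ used by BB.

**Proposition 3.1.** *For every instance, every $K\ge1$ and every $\rho\in(0,1/3]$, there are caps for which (4) satisfies*

$$V^{\rm G}\le V^*\le V_z^{\rm P}\le V^{\rm G}+\max_iw_i+\Big(\max_ir_i\Big)\Big[(1+3\rho)\Gamma_K(\kappa)+\frac m{2\rho}\Big].$$

### 3.2 A matching lower bound

Our main result shows that, for identical items, no other use of $K$ modes does substantially better. The normalization below is only a choice of units.

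**Theorem 3.2.** *Suppose that all values equal one and that sizes are i.i.d. with $\mathbb E\tilde s_i=1$. Let $K\ge1$, $0<\rho\le1/12$ and $\kappa\le(1-5\rho)n$. Put $x=\kappa\wedge\rho^3n$ and $d=\mathbb E(\tilde s_i-1)^+$.*

(i) ***Modes.*** *Every $K$-mode penalty satisfies*

$$V_z^{\rm P}-V^*\ge(1-9\rho)\,\Gamma_K(x)-\frac{8m}{\rho^3}.$$

(ii) ***Shapes.*** *Every $K$-shape penalty satisfies*

$$V_z^{\rm P}-V^*\ge\frac{\rho^2d}{5}\,\Gamma_K(x)-\frac{8m}{\rho^3}.$$

We have $\Gamma_K(x)\ge\rho^3\Gamma_K(\kappa)$ by Lemma A.2, and $\Gamma_K(\kappa)\ge\int_0^\kappa H=m/2\ge1/2$. Thus, for identical normalized items with $\kappa\le\theta n$ and $\theta<1$, the two results give

$$G_K+m=\Theta\big(\Gamma_K(\kappa)\big).$$

The implied constants depend only on $\theta$. They are uniform in $K$, $n$, $\kappa$ and the size distribution.

The difficulty in the proof is that the penalty can react to whatever the clairvoyant does. We let the clairvoyant screen items one at a time, discarding some of those that the penalty undervalues. This process leaves many items uninspected, and any of them could have served as a final attempt at any point. If the gap is small, then for some uninspected item, each mode must nearly cap its credit at the lowest capacity where that mode is offered. Screening profits from this cap in every other round in which the mode is offered. These profits add up to a Riemann sum of $H$.

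### 3.3 Rates

Let $\log^*\kappa$ be the number of times that $\ln$ must be applied to $\kappa$ to obtain a number at most one.

**Corollary 3.3.** *Suppose that all values equal one and that sizes are i.i.d. with mean one. Fix $\theta<1$ and let $\kappa\to\infty$ with $\kappa\le\theta n$. The size distribution is fixed in (a)–(d), and $K$ is fixed unless stated otherwise.*

(a) *If sizes have finite variance and unbounded support, then $G_K=\Theta(\Gamma_K(\kappa))$ and $G_K\to\infty$. If also $n/\kappa\to\infty$, then $G_K\sim\Gamma_K(\kappa)$. If instead $n=O(\kappa)$, then $G_1=\Omega(\mathbb E\max_is_i)$.*

(b) *If $-\ln\mathbb P\{s_i>y\}\sim\gamma y^q$ with $\gamma,q>0$, then $G_K\sim\omega^{\circ K}(\kappa)$, the $K$-fold iterate of $\omega(y)=(\gamma^{-1}\ln y)^{1/q}$.*

(c) *If sizes are exponential, then $G_K\sim\ln^{\circ K}\kappa$. When $K$ varies with $\kappa$, $G_K=O(1)$ if and only if $K\ge\log^*\kappa-O(1)$.*

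(d) *If $\mathbb P\{s_i>y\}=\Theta(y^{-p})$ with $p>1$, then*

$$G_K=\Theta\Big(\kappa^{1/\left(1+(p-1)+\cdots+(p-1)^K\right)}\Big).$$

*When $p>2$ and $K$ varies with $\kappa$, $G_K=O(1)$ if and only if $K\ge\ln\ln\kappa/\ln(p-1)-O(1)$.*

(e) *For fixed $\sigma>0$, the supremum of $G_K$ over distributions with variance at most $\sigma^2$ is $\Theta(\kappa^{1/(K+1)})$.*

*In (a)–(d), for fixed $K$, allowing $K$-shape penalties does not change the order of the optimal gap.*

Part (a) shows that, under its assumptions and with $n=O(\kappa)$, no local penalty improves the error term in (1) by more than a constant factor. Table 1 shows the effect of adding modes.

| Sizes | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|
| Gaussian tail | $\sqrt{\ln\kappa}$ | $\sqrt{\ln\ln\kappa}$ | $\sqrt{\ln\ln\ln\kappa}$ |
| Exponential | $\ln\kappa$ | $\ln\ln\kappa$ | $\ln\ln\ln\kappa$ |
| Pareto, shape 3 | $\kappa^{1/3}$ | $\kappa^{1/7}$ | $\kappa^{1/15}$ |
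| Bounded variance, worst case | $\kappa^{1/2}$ | $\kappa^{1/3}$ | $\kappa^{1/4}$ |

Table 1: Order of the optimal gap $G_K$ in the setting of Corollary 3.3.

### 3.4 Alternative formulations

One can also define the perfect information problem so that the decision maker must continue until an overflow occurs or no items remain. Upper bounds carry over to that formulation immediately. Theorem 3.2 carries over, with an additional loss of at most one, for all penalties satisfying $z(h,i,s)\le v_i$. Indeed, a forced attempt then has nonnegative net value unless it overflows, in which case it loses at most one. BB's chosen penalties and the penalty (4) satisfy this condition. We do not know whether it can be dropped when stopping is prohibited.

A $K$-shape penalty uses one shape at a time. The next result shows that Theorem 3.2 cannot be extended to arbitrary linear combinations of shapes. It uses a quadratic bound of the kind introduced by Scarf (1958).

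**Proposition 3.4.** *For identical items with unit values and $\mathbb E\tilde s_i=1$, there is a penalty that combines $\tilde s-1$ and $\tilde s^2-m$ linearly, with coefficients depending on the remaining capacity, such that*

$$V_z^{\rm P}-V^*\le1+\frac m3\Big(5+\ln\frac\kappa m\Big).$$

For Pareto sizes with shape 3, for example, every local penalty leaves a gap of order at least $\kappa^{1/3}$. So does every penalty proportional to $s-\mathbb Es$ with a state-dependent coefficient. Combining nonlinearity with state dependence reduces the gap to $O(\ln\kappa)$.

## 4 Conclusion

For identical items, the cost of restricting a penalty to $K$ modes is described by a one-dimensional approximation problem for the stop-loss transform. This description shows when BB's guarantee is the best available from local penalties, and how much each additional mode helps. It would be interesting to find an instance-by-instance lower bound for nonidentical items, and to treat penalties that have a separate set of $K$ functions in each period.

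## A Proofs

For a finite set $\Lambda\subset[0,\infty)$, define the nonincreasing step function

$$H_\Lambda(y)=H\big(\max\{\ell\in\Lambda\cup\{0\}:\ell\le y\}\big).$$

Then $\Gamma_K(x)=\min_{|\Lambda|\le K}\int_0^xH_\Lambda$.

### A.1 Proof of Proposition 3.1

Take optimal points in (3) for $x=\kappa$, and raise any that lie below $b=\kappa\wedge\frac m{4\rho}$ to $b$. This does not increase the step function on $[b,\kappa]$. The resulting set of caps $\Lambda$ therefore satisfies

$$H(L_1)\le\rho,\qquad\int_0^\kappa H_\Lambda\le\Gamma_K(\kappa)+\frac m{4\rho}.$$

Fix the sizes and a sequence of attempts $i_1,i_2,\dots$. Let $c_t$ be the capacity before attempt $t$, and let $y_t=s_{i_t}\wedge c_t$. Since $\mathbb E[s_i\wedge L]\ge\mu_i(1-H(L))$, the net value of attempt $t$ is at most

$$r_{i_t}\,\frac{s_{i_t}\wedge L(c_t)}{1-H(L(c_t))}.$$

The numerator is at most $y_t$ unless $c_t<L_1$ and the attempt overflows. That happens at most once, and the numerator is then at most $L_1$. With $\bar r=\max_ir_i$, the total net value is thus at most

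$$\sum_tr_{i_t}y_t+\frac{\bar r}{1-\rho}\Big[L_1+\sum_ty_tH(L(c_t))\Big].$$

The intervals $(c_t-y_t,c_t]$ are disjoint and $H(L(c))$ is nonincreasing in $c$. Hence the bracket is at most

$$L_1+\int_0^\kappa H(L(c))\,dc\le(1+\rho)\int_0^\kappa H_\Lambda.$$

We bound the first sum as in BB. Number the items in greedy order, and let $\tau$ be the greedy overflow time. We have $y_t\le\tilde s_{i_t}$ and $\sum_ty_t\le\kappa$. The greedy solution of the fractional knapsack problem then gives $\sum_tr_{i_t}y_t\le\sum_{i\le n\wedge\tau}r_i\tilde s_i$. The event $\{\tau\ge i\}$ is independent of $s_i$, so

$$\mathbb E\sum_{i\le n\wedge\tau}r_i\tilde s_i=\mathbb E\sum_{i\le n\wedge\tau}w_i\le V^{\rm G}+\max_iw_i.$$

The result follows from $(1+\rho)/(1-\rho)\le1+3\rho\le2$. ∎

### A.2 Proof of Theorem 3.2

Put $b=m/\rho^3$ and $\Gamma=\Gamma_K(x)$. Note that $m\ge1$ and $d\le1$. Since $\Gamma\le\kappa$ and $V_z^{\rm P}\ge V^*$, we may assume that $b<\kappa$. In particular, $\rho n\ge1$.

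We write $\mathbb E_s$ for integration over a generic size $s$ with everything else held fixed. Call $\psi=1-z$ the *credit*, so that $\mathbb E_s\psi(h,i,s)\ge1$. The net value of a sequence of attempts is its total credit, less one if it ends in an overflow. Set

$$\Phi=V_z^{\rm P}(\mathbf s)-\kappa+1,\qquad D=\mathbb E\Phi+2b.$$

Lorden's inequality states that a random walk with i.i.d. nonnegative increments $\xi$ of positive mean exceeds any level $\kappa\ge0$, at first passage, by at most $\mathbb E\xi^2/\mathbb E\xi$ in expectation. Applied to the truncated sizes, together with Wald's identity, it gives $V^*\le\kappa-1+m$. Therefore

$$V_z^{\rm P}-V^*\ge D-2b-m.\tag{5}$$

Steps 1–4 apply to both parts of the theorem. Steps 5 and 6 then bound $D$ from below for modes and for shapes.

**Step 1: A screening process.** Let $N=\lfloor(1-\rho)n\rfloor$, and let $B_1,\dots,B_N$ be independent Bernoulli($\rho$) variables, independent of the sizes. Start with the empty history $h_1$ and capacity $c_1=\kappa$. Round $t$ is played if $t\le N$ and $c_t>b$.

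In round $t$, define for each item $i$ that has not yet been inspected

$$Y_{t,i}(s)=\psi(h_t,i,s)-s\wedge c_t,\qquad a_{t,i}=\mathbb E_sY_{t,i}^+-(1-\rho)\,\mathbb E_s[Y_{t,i}^-;\,s\le b].$$

Let $i_t$ be the first item maximizing $a_{t,i}$, and let $a_t$ be the maximum. Inspect its size $\xi_t=s_{i_t}$. Discard the item if $Y_{t,i_t}(\xi_t)<0$ and either $\xi_t>b$ or $B_t=1$. A discard leaves the history and capacity unchanged. Otherwise attempt the item, update the history, and put $c_{t+1}=(c_t-\xi_t)^+$.

Let $T$ be the number of rounds and put $c_*=c_{T+1}$. Let $R$ be the set of items never inspected, so that $|R|\ge\rho n$. Given the past, $\xi_t$ has the distribution of $s$. Given the full record $\mathcal G$ of the process, the sizes of the items in $R$ are i.i.d. with that distribution.

We need two bounds on $a_t$. Fix an item $i$ that is uninspected at the start of round $t$, and abbreviate $Y=Y_{t,i}$ and $\psi=\psi(h_t,i,\cdot)$. We have $Y\ge\psi-\tilde s$, so $\mathbb E_sY\ge0$ and $\mathbb E_sY^-\le\mathbb E_sY^+$. Thus

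$$a_t\ge\rho\,\mathbb E_sY^+\ge\rho\,\mathbb E_s(\psi-\tilde s)^+\ge0.\tag{6}$$

Next,

$$a_t\ge H(\ell)-\mathbb E_s(\psi-\ell)^+\qquad\text{for all }\ell\ge b.\tag{7}$$

For $\ell>\kappa$ this follows from (6), because $H(\ell)=0$. For $b\le\ell\le\kappa$,

$$a_t\ge\mathbb E_s[Y;s\le\ell]\ge1-\ell\,\mathbb P\{s>\ell\}-\mathbb E_s(\psi-\ell)^+-\mathbb E_s[s;s\le\ell],$$

and $1-\mathbb E_s[s\wedge\ell]=H(\ell)$.

**Step 2: The process spends enough rounds at every capacity.** Let $\zeta_t=\xi_t\mathbf 1\{\xi_t\le b,\,B_t=0\}$, using independent copies of $s$ for $T<t\le N$. These variables are i.i.d. with variance at most $m$ and mean

$$\nu\ge(1-\rho)(1-m/b)\ge1-2\rho.$$

For $t\le T$ we have $c_t-c_{t+1}\ge\zeta_t$.

If $c_*>b$, then $T=N$ and $c_*\le\kappa-\sum_{t\le N}\zeta_t$. Also $N\nu\ge(1-2\rho)^2n\ge\kappa+\rho n$. The inequality $(u-y)^+\le u^2/(4y)$, with $u=N\nu-\sum_{t\le N}\zeta_t$ and $y=N\nu-\kappa$, gives

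$$\mathbb Ec_*\le b+\frac{Nm}{4\rho n}\le2b.\tag{8}$$

Consider the martingale $Z_t=\sum_{u\le t\wedge T}(\tilde\xi_u-1)/c_u$, where $\tilde\xi_u=\xi_u\wedge\kappa$. For $t\le T$, the intervals $(c_t-\zeta_t,c_t]$ are disjoint subsets of $(0,\infty)$ and $c_t>b$. Hence

$$\sum_{t\le T}\frac{\zeta_t}{c_t^2}\le\int_0^\infty\frac{dy}{(y\vee b)^2}=\frac2b.$$

It follows that $\mathbb EZ_N^2\le m\,\mathbb E\sum_{t\le T}c_t^{-2}\le2m/(\nu b)\le4\rho^3$. By the martingale maximal inequality, the event $\mathcal E=\{\max_t|Z_t|\le\rho\}$ has probability at least $1-4\rho$.

On $\mathcal E$ we have $\tilde\xi_t\le1+2\rho c_t<c_t$ in every round, so no overflow occurs. Since $c_u$ is nonincreasing, Abel's inequality gives $\sum_{u=t}^T(\tilde\xi_u-1)\le2\rho c_t$. Combining this with $c_t-c_*\le\sum_{u=t}^T\tilde\xi_u$ yields

$$(1-2\rho)c_t\le T-t+1+c_*\qquad(1\le t\le T).$$

In particular, $T+c_*\ge(1-2\rho)\kappa$. Thus, on $\mathcal E$, every nonincreasing $\varphi:[0,\infty)\to[0,1]$ satisfies

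$$\sum_{t\le T}\varphi(c_t)\ge\sum_{j=1}^T\varphi\Big(\frac{j+c_*}{1-2\rho}\Big)\ge(1-2\rho)\int_0^\kappa\varphi-1-c_*.\tag{9}$$

**Step 3: What the clairvoyant can earn.** Let $U_t=Y_{t,i_t}(\xi_t)$ if the item in round $t$ is attempted, and $U_t=0$ if it is discarded. Put $M_t=\sum_{u<t}U_u$ and $P=\sum_{t\le T}U_t^+$. The conditional mean of $U_t$ is $a_t$, and that of $U_t^+$ is at most $a_t/\rho$ by (6). With $A=\mathbb E\sum_{t\le T}a_t\ge0$, we obtain

$$\mathbb EM_{T+1}=A,\qquad\mathbb EP\le A/\rho.$$

Let $\mathcal T=\{1,\dots,T+1\}$ if no overflow occurs, and $\mathcal T=\{1,\dots,T\}$ otherwise. Define

$$J=\max_{i\in R}\max_{t\in\mathcal T}\big(\psi(h_t,i,s_i)-c_t\big)^+.$$

Let $J_0$ be the same maximum restricted to $t=T+1$, with $J_0=0$ if an overflow occurs.

The credit earned before round $t$ is $M_t+\kappa-c_t$. The clairvoyant can copy all attempts of the process and then stop, so $\Phi\ge M_{T+1}-c_*$. For any $t\in\mathcal T$ and $i\in R$, she can instead copy the attempts before round $t$, attempt $i$, and stop. This gives $\Phi\ge M_t+\psi(h_t,i,s_i)-c_t$. Since $M_t\ge M_{T+1}-P$, these options imply

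$$\Phi\ge M_{T+1}+J_0-c_*,\qquad\Phi\ge M_{T+1}-P+J-c_*.$$

Let $g=\mathbb E[J\mid\mathcal G]$ and $g_0=\mathbb E[J_0\mid\mathcal G]\le g$. Taking expectations and using (8),

$$A+\mathbb Eg_0\le D,\qquad\mathbb Eg\le D+(1/\rho-1)A\le D/\rho.\tag{10}$$

**Step 4: Fixing one realization and one item.** Consider the nonnegative variable

$$X=\sum_{t\le T}a_t+g_0+3\rho^2g+2c_*.$$

By (8) and (10), $\mathbb EX\le(1+3\rho)D+4b$. We may therefore fix a record of the process that belongs to $\mathcal E$ and satisfies

$$(1-4\rho)X\le(1+3\rho)D+4b.\tag{11}$$

Given this record, each of $J$ and $J_0$ is a maximum of independent nonnegative variables indexed by $R$. Apply Lemma A.1 to both, add the two inequalities, and average over $R$. Put $\eta=2g/(\rho n)$. We find an item $i\in R$ whose credit functions $\psi_t=\psi(h_t,i,\cdot)$ satisfy

$$\mathbb E_s(\psi_t-c_t-g)^+\le\eta\quad(t\le T),\qquad\mathbb E_s(\psi_{T+1}-c_*-g_0)^+\le\eta.\tag{12}$$

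This item is never inspected, so (6) and (7) apply to $\psi_t$ in every round. Note also that $\eta x\le2\rho^2g$. The rest of the proof concerns only this record and this item.

**Step 5: Part (i).** Assign the level $\ell_0=b+c_*+g_0$ to the mode $k(h_{T+1},i)$. To each other mode that occurs among the $k(h_t,i)$, assign the level $c_u+g$, where $u\le T$ is the last round in which it occurs. Let $\Lambda$ be the set of levels, so that $|\Lambda|\le K$.

Every level is at least $b$. By (12), the credit function $\psi$ of a mode with level $\ell$ satisfies $\mathbb E_s(\psi-\ell)^+\le\eta$. The mode in round $t$ has level at most $c_t+\Delta$, where $\Delta=b+c_*+g$. By (6) and (7),

$$a_t\ge\big(H_\Lambda(c_t+\Delta)-\eta\big)^+.$$

Since $0\le\Delta-\ell_0\le g$ and $H(\ell_0)\le H(b)\le\rho^3/4$,

$$\int_0^xH_\Lambda(y+\Delta)\,dy\ge\Gamma-\int_0^\Delta H_\Lambda\ge\Gamma-\ell_0-\frac{\rho^3g}4.$$

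Applying (9) with $\varphi(y)=(H_\Lambda(y+\Delta)-\eta)^+$ gives

$$\sum_{t\le T}a_t\ge(1-2\rho)\Gamma-\ell_0-3\rho^2g-1-c_*.$$

Equivalently, $X\ge(1-2\rho)\Gamma-b-1$. Now (11) gives $(1+3\rho)D\ge(1-6\rho)\Gamma-5b-1$, and hence $D\ge(1-9\rho)\Gamma-5b-1$. Part (i) follows from (5) and $1+m\le b$.

**Step 6: Part (ii).** We may assume that $d>0$. Write $\|f\|=\mathbb E_s|f(s)|$, so that $\|\tilde s-1\|=2d$. Call a round $t\le T$ *accurate* if $\|\psi_t-\tilde s\|\le d/2$. Because $\mathbb E_s(\psi_t-\tilde s)\ge0$, (6) gives $a_t\ge\rho d/4$ in every inaccurate round.

Suppose that rounds $t$ and $u$ are accurate and use the same shape for item $i$. The functions $\psi_t-1$ and $\psi_u-1$ are proportional, and their norms lie in $[3d/2,5d/2]$. So $\psi_t-1=q(\psi_u-1)$ with $|q|\le5/3$. Moreover $q>0$, since otherwise $\|\psi_t-\psi_u\|\ge3d/2$, whereas accuracy gives $\|\psi_t-\psi_u\|\le d$. For $\ell\ge1$ it follows that

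$$(\psi_t-2\ell)^+\le2(\psi_u-\ell)^+.$$

To each shape that occurs in an accurate round, assign the level $2(c_u+g)$, where $u$ is the last accurate round with that shape. Let $\Lambda$ be the set of these levels. By (7) and (12), $a_t\ge H_\Lambda(2c_t+2g)-2\eta$ in every accurate round. Hence, in all rounds,

$$\frac4{\rho d}\,a_t\ge\big(H_\Lambda(2c_t+2g)-2\eta\big)^+.$$

We have $\int_0^xH_\Lambda(2y+2g)\,dy\ge\Gamma/2-g$ and $2\eta x\le g$. Thus (9) yields

$$\frac25\Gamma\le\frac4{\rho d}\sum_{t\le T}a_t+2g+c_*+1\le\frac X{\rho^2d}+1.$$

By (11) and $\rho\le1/12$, $X\le2D+6b$. So $D\ge\rho^2d\,\Gamma/5-3b-1$, and part (ii) follows from (5). ∎

### A.3 Proof of Corollary 3.3

Let $\bar H(y)=\mathbb E(s-y)^+$, define $\bar\Gamma_K$ by (3) with $\bar H$ in place of $H$, and put $I=\int_0^\kappa\bar H$. On $[0,\kappa]$ we have $\bar H-\bar H(\kappa)\le H\le\bar H$. Hence $0\le\bar\Gamma_K-\Gamma_K\le I$ on this interval, and $m\le2I$. Also $I\ge1/2$ for $\kappa\ge1$.

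The truncated mean $\mu=1-\bar H(\kappa)$ tends to one, uniformly over the distributions in (e). Apply Proposition 3.1, and apply Theorem 3.2(i) with sizes measured in units of $\mu$. For each sufficiently small fixed $\rho$, all large $\kappa$ and all $K$,

$$(1-9\rho)\,\bar\Gamma_K\big(\kappa\wedge\tfrac12\rho^3n\big)-C_\rho I\le G_K\le(1+4\rho)\,\bar\Gamma_K(\kappa)+C_\rho I,\tag{13}$$

where $C_\rho$ depends only on $\rho$.

By Lemma A.2(i), $G_K=\Theta(\bar\Gamma_K(\kappa))$ whenever $I=o(\bar\Gamma_K(\kappa))$. For a fixed nondegenerate distribution, $d$ has a positive limit, so Theorem 3.2(ii) gives the same conclusion for shapes. If $I=O(1)$, then $G_K$ is bounded exactly when $\bar\Gamma_K(\kappa)$ is, even if $K$ varies.

It remains to estimate $\bar\Gamma_K$. We use Lemma A.2(ii), with $x_0=0$ and $A_k=(x_{k+1}-x_k)\bar H(x_k)$.

**Case (a).** Here $I\le\mathbb Es^2/2$. Since $\bar H>0$ everywhere, we can choose $x_1,\dots,x_{K+1}$ successively so that every $A_k$ exceeds any given number. Thus $\bar\Gamma_K(\kappa)\to\infty$. If $n/\kappa\to\infty$, let $\kappa\to\infty$ and then $\rho\to0$ in (13). Finally, if $n=O(\kappa)$ and $L$ attains $\bar\Gamma_1(\kappa)=L+(\kappa-L)\bar H(L)$, then

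$$\mathbb E\max_is_i\le L+n\bar H(L)=O(\bar\Gamma_1(\kappa)).$$

**Case (b).** Integrating the tail gives $-\ln\bar H(y)\sim\gamma y^q$. Fix $\alpha>0$, set $x_{K+1}=y$, and put $x_k=\alpha\,\omega(x_{k+1})$ for $k=K,\dots,1$. As $y\to\infty$,

$$A_0=x_1\sim\alpha\,\omega^{\circ K}(y),\qquad A_k=x_{k+1}^{1-\alpha^q+o(1)}\quad(k\ge1).$$

If $\alpha>1$, then $A_k\to0$ for $k\ge1$. If $\alpha<1$, then eventually $A_k\ge x_k\ge A_0$ for $k\ge1$. Letting $\alpha\to1$ from both sides gives $\bar\Gamma_K(y)\sim\omega^{\circ K}(y)$. Multiplying $y$ by a constant does not change this asymptotic, so (13) gives the claim.

**Case (c).** The first claim is a special case of (b). For the second, put $\bar\Gamma_0(y)=y$. Since $\bar H(y)=e^{-y}$,

$$\bar\Gamma_K(y)=\min_{0\le L\le y}\big\{L+e^{-L}\bar\Gamma_{K-1}(y-L)\big\}.$$

With $Q=\bar\Gamma_{K-1}(y)\le y$, we have $Q-L\le\bar\Gamma_{K-1}(y-L)\le Q$. The inequalities $L+e^{-L}Q\ge1+\ln Q$ and $Le^{-L}\le1$, together with the choice $L=(\ln Q)^+$, give

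$$\ln Q\le\bar\Gamma_K(y)\le1+(\ln Q)^+.$$

Let $l_0=\kappa$ and $l_K=\max\{1,\ln l_{K-1}\}$. Induction gives $l_K\le\max\{1,\bar\Gamma_K(\kappa)\}\le l_K+2$. The claim follows because $l_K$ is bounded exactly when $K\ge\log^*\kappa-O(1)$.

**Case (d).** Put $\beta=p-1$ and $S_k=\sum_{j=0}^k\beta^j$, so that $\bar H(y)=\Theta(y^{-\beta})$ for $y\ge1$. Take $u=\kappa^{1/S_K}$ and $x_k=u^{S_{k-1}}$ for $k\ge1$. Since $S_k=1+\beta S_{k-1}$, every $A_k$ is $\Theta(u)$. Thus $\bar\Gamma_K(\kappa)=\Theta(u)$. Also $I=O(\kappa^{(1-\beta)^+}\ln\kappa)=o(u)$, because $1/S_K>(1-\beta)^+$.

Now let $\beta>1$, so that $I=O(1)$. For fixed $j$, the points $x_k=\exp(\beta^{k+j}+k)$ give $A_k=O(e^{-(\beta-1)k})$. Hence $\bar\Gamma_K(\kappa)$ is bounded over all pairs with $\beta^{K+1+j}\ge\ln\kappa$. Conversely, for large $j$, the points $x_k=\exp(\beta^{k+j}-j)$ give $A_k=\Omega(e^{(\beta-1)j})$ uniformly in $k$ and $j$. Hence $\bar\Gamma_K(\kappa)=\Omega(e^{(\beta-1)j})$ whenever $\beta^{K+1+j}\le\ln\kappa$. These two bounds give the threshold.

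**Case (e).** Here $I\le(1+\sigma^2)/2$. Take $u=\kappa^{1/(K+1)}$ and $x_k=u^k$ for $k\ge1$. The bound $\bar H(y)\le(1+\sigma^2)/(4y)$ gives $A_k=O(u)$ for every admissible distribution.

For the lower bound, let $\delta=\sigma^2/(4K)$, and put probability $\delta u^{-2k}$ at $2u^k$ for $k=1,\dots,K$. For large $u$, the remaining probability can be placed at a point of $(0,1)$ so that the mean is one. Then $\mathbb Es^2\le1+\sigma^2$ and $\bar H(u^k)\ge\delta u^{-k}$ for $1\le k\le K$. So every $A_k$ is $\Omega(u)$. ∎

### A.4 Proof of Proposition 3.4

At remaining capacity $c$, let $L=c\vee m$ and use the credit

$$\psi(s)=\frac{\tilde s-\tilde s^2/(4L)}{1-m/(4L)}.$$

Then $z=1-\psi$ has mean zero and the stated form. Moreover $\psi(s)\le(s\wedge L)(1+m/(3L))$.

Use the notation of Section A.1. We have $s_{i_t}\wedge L\le y_t$ except at an overflow with $c_t<m$, whose credit is at most $4m/3$. Since $m\le\kappa$, the total credit is at most

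$$\sum_ty_t+\int_0^\kappa\frac{m\,dc}{3(c\vee m)}+\frac{4m}3=\sum_ty_t+\frac m3\Big(5+\ln\frac\kappa m\Big).$$

Finally, $\sum_ty_t\le\sum_{i\le n\wedge\tau}\tilde s_i$, and the right side has mean $\mathbb E[n\wedge\tau]\le V^*+1$. ∎

### A.5 Auxiliary results

The first lemma is a form of the standard threshold argument for prophet inequalities.

**Lemma A.1.** *Let $X_1,\dots,X_r$ be independent, nonnegative and integrable, and let $g=\mathbb E\max_iX_i$. Then $\sum_i\mathbb E(X_i-g)^+\le g$.*

*Proof.* Let $q=\mathbb P\{\max_iX_i\le g\}$, which is positive. Select the first $X_i$ that exceeds $g$, if there is one. Each index is reached with probability at least $q$, independently of its own value. The expected selected value is at most $g$, so $g\ge g(1-q)+q\sum_i\mathbb E(X_i-g)^+$. ∎

**Lemma A.2.** *Let $\Gamma_K$ be defined by (3) from any continuous, nonnegative, nonincreasing function $H$.*

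(i) *For $0\le\alpha\le1$, we have $\alpha\Gamma_K(x)\le\Gamma_K(\alpha x)\le\Gamma_K(x)$.*

(ii) *If $0=x_0\le\dots\le x_{K+1}$ and $A_k=(x_{k+1}-x_k)H(x_k)$, then $\min_kA_k\le\Gamma_K(x_{K+1})\le\sum_kA_k$.*

*Proof.* Part (i) holds because every $H_\Lambda$ is nonnegative and nonincreasing. The upper bound in (ii) follows from (3). For the lower bound, a set $\Lambda$ of at most $K$ points misses one of the $K+1$ intervals $(x_k,x_{k+1}]$, and $H_\Lambda\ge H(x_k)$ on that interval. ∎

## References

Balseiro, S. R. and Brown, D. B. (2016), Approximations to stochastic dynamic programs via information relaxation duality. Working paper, January 18.

Balseiro, S. R. and Brown, D. B. (2019), 'Approximations to stochastic dynamic programs via information relaxation duality', *Operations Research* **67**(2), 577–597.

Barak, Z. and Talgam-Cohen, I. (2026), Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.

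Blado, D. and Toriello, A. (2019), 'Relaxation analysis for the dynamic knapsack problem with stochastic item sizes', *SIAM Journal on Optimization* **29**(1), 1–30.

Brown, D. B. and Smith, J. E. (2022), 'Information relaxations and duality in stochastic dynamic programs: A review and tutorial', *Foundations and Trends in Optimization* **5**(3), 246–339.

Brown, D. B., Smith, J. E. and Sun, P. (2010), 'Information relaxations and duality in stochastic dynamic programs', *Operations Research* **58**(4), 785–801.

Catalán, A. H. and Canut-de-Bon, D. A. (2026), Scheduling with start-triggered revelation: Dual bounds, probing policies, and an application to open-pit mining. arXiv:2612.18433.

Dean, B. C., Goemans, M. X. and Vondrák, J. (2008), 'Approximating the stochastic knapsack problem: The benefit of adaptivity', *Mathematics of Operations Research* **33**(4), 945–964.

Derman, C., Lieberman, G. J. and Ross, S. M. (1978), 'A renewal decision problem', *Management Science* **24**(5), 554–561.

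Desai, V. V., Farias, V. F. and Moallemi, C. C. (2012), 'Pathwise optimization for optimal stopping problems', *Management Science* **58**(12), 2292–2308.

Lorden, G. (1970), 'On excess over the boundary', *Annals of Mathematical Statistics* **41**(2), 520–527.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016), 'Batched bandit problems', *Annals of Statistics* **44**(2), 660–681.

Samuel-Cahn, E. (1984), 'Comparison of threshold stop rules and maximum for independent nonnegative random variables', *Annals of Probability* **12**(4), 1213–1216.

Scarf, H. (1958), A min-max solution of an inventory problem, *in* K. J. Arrow, S. Karlin and H. Scarf, eds, *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, pp. 201–209.
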